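# Append-Only PaTH: Cache Refinement Is Worth Exactly One Attention Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can be given state tracking in two ways. Hybrid models put recurrent layers between ordinary attention layers and keep an append-only key-value cache. PaTH attention puts the recurrence inside the attention logits, so that each new token transforms every cached key. This paper determines how much the second design gains over the first. We show that every $L$-layer PaTH transformer is simulated by a hybrid with $L+1$ attention layers, at a factor $O(d\log^4 n)$ in size, where $d$ is the head dimension and $n$ the context length. One extra layer suffices at every depth, even if values are also refined and the transitions are arbitrary contractions. The extra layer is necessary: for every $L$, some $L$-layer PaTH transformer of size $O(\log n)$ cannot be matched by any hybrid with $L$ attention layers and size $n^{o(1)}$, whatever its recurrences. Finally, we determine how often keys must be rewritten during decoding. For fixed $d$, allowing $r$ rewrites per key requires $\widetilde\Theta(n^{1/(r+1)})$ bits of shared state if $r\le d-2$, and only $O(\log n)$ bits if $r\ge d-1$. All results are unconditional.

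## 1 Introduction

Softmax attention is good at recall, and linear RNNs with non-commuting transitions are good at state tracking. Hybrid models obtain both abilities by alternating the two kinds of layer [1, 2]. PaTH attention, introduced by Yang et al. [3], obtains both in one layer. Its logits are $\mathbf k_j^\top\mathbf H_{j+1}\cdots\mathbf H_i\mathbf q_i$, where $\mathbf H_t$ is a Householder-like matrix chosen by token $t$. During decoding, each token applies its matrix to all cached keys. Yang et al. single out this refinement of the cache as a direction for further work, and propose extending it to values and to richer transitions.

Does refinement do anything that alternating layers cannot? Existing theory does not say. PaTH solves an $\mathsf{NC}^1$-complete problem [3], but so do linear RNNs [4]. If the transitions are orthogonal, a recurrence can compute their prefix products and fold them into keys and queries, as in RoPE. However, PaTH transitions can also erase directions, and then prefix products no longer determine interval products. A key must be adjusted by tokens that arrive after it. One might expect each PaTH layer to gain from this, so that the advantage grows with depth.

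This paper shows that the advantage is real and that it does not grow. At every depth $L$, simulating PaTH at subpolynomial size takes exactly $L+1$ ordinary attention layers.

The simulation spends its first layer copying tokens to later positions according to a fixed schedule. Every copy can compute its own attention output, so the same copies serve all later layers. The lower bound uses a task in which a pointer arrives just after the table it points into. PaTH applies the pointer to that table's keys and then erases the subspace in which it acted. This performs two dependent lookups in one layer.

We also study decoders that rewrite keys occasionally. A $d$-dimensional head needs only $d-1$ rewrites per key, however long the context is. With one rewrite fewer, it needs polynomially many bits of shared state.

## 2 PaTH and Hybrid Attention

Fix a context length $n\ge2$. As in [5, 6], position-wise maps are arbitrary functions and may depend on the position. A *$p$-bit number* is a multiple of $2^{-p}$ of magnitude at most $2^p$. We assume $p\ge\log_2(nd)$.

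A model has *size* $B$ if residual vectors and recurrent states have at most $B$ bits, and $(\text{number of heads})\cdot d\cdot p\le B$ in each layer.

### 2.1 Generalizing PaTH with Refining Heads

In a *refining head*, position $t$ computes from its residual vector:

- $p$-bit vectors $\mathbf q_t,\mathbf k_t,\mathbf v_t\in\mathbb R^d$ and a $p$-bit gate $g_t$;
- matrices $\mathbf H_t,\mathbf H'_t\in\mathbb R^{d\times d}$ of operator norm at most one.

Write $\mathbf P(j,i)=\mathbf H_{j+1}\cdots\mathbf H_i$, define $\mathbf P'(j,i)$ likewise, and let $g(j,i)=g_{j+1}+\dots+g_i$. The output is

$$
\mathbf o_i=\sum_{j\le i}\mathbf A_{ij}\,\mathbf P'(j,i)^\top\mathbf v_j,
\qquad
\mathbf A_{ij}\propto\exp\bigl(\mathbf k_j^\top\mathbf P(j,i)\,\mathbf q_i+g(j,i)\bigr).
$$

PaTH is the case $\mathbf H'_t=\mathbf I$, $g_t=0$ and $\mathbf H_t=\mathbf I-\beta_t\mathbf w_t\mathbf w_t^\top/\|\mathbf w_t\|^2$. The gates give PaTH-FoX [3, 7], and the matrices $\mathbf H'_t$ refine values.

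A *refining transformer* alternates layers of such heads with position-wise maps. In an *execution*, each head returns a vector in $2^{-p}\mathbb Z^d$ that is within $2^{-p}$, in every coordinate, of the exact output for the layer's actual inputs. The model *solves* a task if every execution gives the right answer.

### 2.2 Hybrids with an Append-Only Cache

In an *ordinary head*, the logit $s_{ij}\in[-2^p,2^p]$ is any function of $i$, $j$ and the residual vectors at these two positions. This includes dot products with RoPE or any other static position encoding. The $p$-bit value $\mathbf v_j$ is computed at position $j$. The head returns the usual softmax statistics [8]:

$$
M=\Bigl\lceil\max_{j\le i}s_{ij}\Bigr\rceil,\qquad
Z=\sum_{j\le i}a_j,\qquad
\mathbf N=\sum_{j\le i}a_j\mathbf v_j,
\qquad\text{where }a_j=\lfloor2^pe^{s_{ij}-M}\rfloor .
$$

A *recurrent layer* maps its previous state and its current input to a new state and a new residual vector. The map is arbitrary and may depend on the position. One such layer therefore covers any stack of linear or nonlinear RNNs and feedforward layers with $B$ bits of total state.

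A *hybrid with $L$ attention layers* has $L$ layers of ordinary heads, with a recurrent layer before, between and after them.

### 2.3 One Extra Layer Is Sufficient and Necessary

**Theorem 2.1.** *For every $L$-layer refining transformer of size $B$ and head dimension $d$, there is a hybrid with $L+1$ attention layers and size $O(dB\log^4n)$ that, on every input, reproduces the outputs of an execution of the transformer at all positions. Its logits are dot products, its first attention pattern depends only on positions, and its recurrences are linear up to rounding.*

**Theorem 2.2.** *For every $L\ge1$ and infinitely many $n$, there is a task on sequences of length $n$ such that:*

1. *an $L$-layer PaTH transformer solves it with one head of dimension $6$ per layer, all $\beta_t=1$, and size $O(\log n)$;*
2. *every hybrid with $L$ attention layers that solves it has size $\Omega_L\bigl(n^{1/((L+4)2^L)}\bigr)$.*

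Theorem 2.1 is proved in §3 and Theorem 2.2 in Appendix A. Together they also give a depth hierarchy for PaTH itself.

**Corollary 2.3.** *Some task solved by an $(L+1)$-layer PaTH transformer of size $O(\log n)$ requires size $n^{\Omega_L(1)}$ for every $L$-layer refining transformer.*

*Proof.* Take the task of Theorem 2.2 for depth $L+1$. By Theorem 2.1, an $L$-layer solution of size $B$ gives a hybrid with $L+1$ attention layers and size $O(B^2\log^4n)$. ∎

## 3 Append-Only Simulation and Efficient Inference

The training algorithm of [3] splits each interval product at a block boundary. The part after the boundary goes into the query, and the part before it goes into the key. A causal model cannot adjust a key at the key's own position, because the adjustment depends on later tokens. It can copy the key forward and adjust it there, but doing so once per layer costs $2L$ attention layers. We avoid this by making one set of copies that stays up to date through all layers.

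### 3.1 Background & Notation

Let $\lambda=\lceil\log_2n\rceil+1$. A *block* of level $a<\lambda$ is an integer interval $u=(c2^a,(c+1)2^a]$ with $c\ge0$. Its right endpoint is $e(u)$. Any two blocks are nested or disjoint. For an integer $c$, let

$$
\mathrm{Near}(c)=\{\text{blocks }b:\ c-3|b|<e(b)\le c\}.
$$

This set has at most three blocks per level, and

$$
b\in\mathrm{Near}(i)\ \text{ and }\ e(b)\le c\le i\quad\Longrightarrow\quad b\in\mathrm{Near}(c).\tag{1}
$$

Call $u$ *ready* at time $i$ if $e(u)+|u|-1\le i$. Every singleton in $[1,i]$ is ready, so the maximal ready blocks form a partition $\mathcal U(i)$ of $[1,i]$. It contains $\{i\}$. The parent of any $u\in\mathcal U(i)$ is not ready, which gives $i<e(u)+3|u|$. Hence $\mathcal U(i)\subseteq\mathrm{Near}(i)$.

For $j\in u\in\mathcal U(i)$, define

$$
\mathbf k_j^u=\mathbf P(j,e(u))^\top\mathbf k_j,\qquad
\mathbf v_j^u=\mathbf P'(j,e(u))^\top\mathbf v_j,\qquad
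\mathbf q_i^u=\mathbf P(e(u),i)\,\mathbf q_i .
$$

The logit and the value for the pair $(i,j)$ are then

$$
(\mathbf k_j^u)^\top\mathbf q_i^u+g(j,e(u))+g(e(u),i)
\qquad\text{and}\qquad
\mathbf P'(e(u),i)^\top\mathbf v_j^u.\tag{2}
$$

The *block product* $G(b)$ lists, for each head of the current layer, the products of the $\mathbf H_t$ and of the $\mathbf H'_t$ over $b$, and the sum of the gates. We compute it from left to right, rounding after each step to $p'=Cp$ bits for a large constant $C$. Thus $G(b)$ has the same value wherever it is computed.

### 3.2 The Replay Schedule

A *scan* of a block is a list of copies of its tokens in increasing order.

> **The job of a block $u$ of level $a$.**
> - Scan $u$. If $|u|>1$, repeat recursively on its left half and then on its right half.
> - Place the resulting $(a+1)|u|$ copies, in order and $a+1$ to a position, at positions $e(u),\dots,e(u)+|u|-1$. Drop those beyond $n$.

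Jobs of the same level occupy disjoint positions. Each position therefore has at most $\lambda^2$ *slots* for copies, all of tokens at or before that position. The job of $u$ is complete once $u$ is ready.

For $j\in u$, the job of $u$ scans $\{j\}$ exactly once. We call this copy the *leaf copy* of $j$ in $u$. The level-zero jobs put each token at its own position, and together form the *main scan* of the whole sequence.

**Lemma 3.1.** *Suppose all copies of each token hold the same residual vector. A recurrent layer with $O(\lambda^3)$ registers, each holding one block product, can supply:*

1. *to every copy of $i$, the products $G(b)$ for all $b\in\mathcal U(i)$;*
2. *to the leaf copy of $j$ in $u$, the products of a partition of $(j,e(u)]$ into blocks.*

*Proof.* Whenever a scan enters a block $b$ contained in the scanned range, it resets a fresh register and accumulates $G(b)$ in it. Registers are kept by three rules.

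- (R1) A scan that is at token $i$ keeps its registers for blocks containing $i$ and for blocks in $\mathrm{Near}(i)$.
- (R2) A scan of a non-singleton $v$, whose left half ends at $c$, keeps its registers for the blocks in $\mathrm{Near}(c)$ and for the right half of $v$. They are kept until the job finishes its recursion below $v$.
- (R3) For each block $u$, the main scan keeps its registers for $\mathrm{Near}(e(u)-|u|)$ until the job of $u$ ends.

By (1), rule (R1) preserves a register for $b\in\mathrm{Near}(c)$ until the scan reaches $c$. At that point (R2) or (R3) takes over.

Consider a copy of $i$ in the scan of $v$ in the job of $u$, and let $b\in\mathcal U(i)$. If $b\subseteq v$, then (R1) supplies $G(b)$. Otherwise $b\ne\{i\}$, so $b$ does not contain $i$ and lies to the left of $v$. There are two cases.

- If $b\subseteq u$, let $v'$ be the smallest block containing $b$ and $v$. Its left half contains $b$ and ends at some $c<i$. By (1), $b\in\mathrm{Near}(c)$, so (R2) for $v'$ supplies $G(b)$.
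- If $b\not\subseteq u$, then $e(b)\le e(u)-|u|<i$. By (1), rule (R3) supplies $G(b)$.

This proves the first claim. For the second, $(j,e(u)]$ is the disjoint union of the right halves of those blocks $v'\subseteq u$ whose left half contains $j$. Rule (R2) keeps all of them.

It remains to count registers. We release them only between positions, so that all copies at a position can read them. One job holds $O(\lambda)$ registers under (R1) and $O(\lambda^2)$ under (R2), and it opens at most $\lambda^2$ more at one position. At most $\lambda$ jobs are active. Under (R3), at most two blocks per level are pending, which uses $O(\lambda^2)$ registers. The total is $O(\lambda^3)$. All lifetimes depend only on positions, so registers can be allocated in advance. ∎

The first claim holds at every copy, including the copies whose only purpose is to compute products for others. This is why no further copying is needed.

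### 3.3 The Simulation

*Proof of Theorem 2.1.* The first attention layer fills the slots. A slot assigned to token $j^*$ uses the logits $-\Lambda(j-j^*)^2$, which are dot products. For large $\Lambda$ all other weights are zero, and the slot receives the embedding of token $j^*$ exactly.

We maintain the following invariant. After $\ell+1$ attention layers and a position-wise map, all copies of token $i$ hold its residual vector after $\ell$ layers of one execution of the refining transformer. We have just shown this for $\ell=0$. To advance one layer, apply Lemma 3.1 and treat each refining head as follows.

*Keys and queries.* The leaf copy of $j$ in $u$ computes $\mathbf k_j^u$, $\mathbf v_j^u$ and $g(j,e(u))$ from its block products. It publishes them with the tag $\tau=e(u)$. All other slots publish zeros with tag $\tau=0$. Every copy of $i$ computes $\mathbf q_i^u$, $\mathbf P'(e(u),i)$ and $g(e(u),i)$ for each $u\in\mathcal U(i)$. It can do so because $(e(u),i]$ is a union of blocks of $\mathcal U(i)$. All products are evaluated in a fixed order at precision $p'$.

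*Attention.* For each query slot, each $u\in\mathcal U(i)$ and each key slot of the level of $u$, use one ordinary head with logits

$$
(\mathbf k_j^u)^\top\mathbf q_i^u+g(j,e(u))+g(e(u),i)-\Lambda(\tau-e(u))^2 .
$$

This is a dot product in dimension $d+3$. Take $\Lambda$ larger than $p'$ plus twice the largest possible magnitude of the first three terms. If the head sees a matching tag, all other tags then get weight exactly zero. Heads that see no matching tag are known in advance and are ignored.

A copy of $i$ lies at a position at least $i$, and $u$ is ready at time $i$. The causal mask therefore exposes the whole job of $u$. Across the heads of this copy, each $j\le i$ is matched exactly once.

*Merging.* Let head $h$ belong to block $u_h$ and return $(M_h,Z_h,\mathbf N_h)$. The copy computes

$$
\frac{\sum_he^{M_h}\,\mathbf P'(e(u_h),i)^\top\mathbf N_h}{\sum_he^{M_h}Z_h}\tag{3}
$$

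and rounds it to the nearest point of $2^{-p}\mathbb Z^d$.

By (2), expression (3) would equal $\mathbf o_i$ in the absence of rounding. The transitions are contractions, so each computed interval product has error $\mathrm{poly}(n,d)\,2^{-p'}$. Logits and values then have error $\mathrm{poly}(n,d)\,2^{2p-p'}$. Each head has a weight of order $2^{p'}$, so truncating the weights changes them by a total relative amount $O(n2^{-p'})$. Hence (3) is within $\mathrm{poly}(n,d)\,2^{3p-p'}$ of $\mathbf o_i$. For large $C$ this is at most $2^{-p-1}$, and the rounded result is a legal head output.

All copies of $i$ use identical block products and identical queries, and match the same published keys. They therefore obtain identical results. Applying the original position-wise map in every slot restores the invariant. After $L$ such steps, the main scan holds the outputs at their own positions.

*Size.* Each refining head becomes at most $3\lambda^4$ ordinary heads of dimension $d+3$ and precision $O(p)$. Each of the $O(\lambda^3)$ registers has $O(dB)$ bits. The size is therefore $O(dB\log^4n)$. Up to rounding, a register is only reset, held, multiplied by a transition matrix or incremented by a gate. ∎

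### 3.4 Efficient Inference

The decoder of [3] rewrites every key at every step. We now ask how much rewriting a single head needs when it keeps one cache entry per token.

A *cache scheme* is a deterministic online procedure that receives pairs $(\mathbf k_t,\mathbf H_t)$ with $\|\mathbf k_t\|,\|\mathbf H_t\|\le1$. After step $t$ it holds one entry for each $j\le t$ and a shared string of $S$ bits. A fixed function of $j$, $t$, entry $j$ and the shared string must return $\mathbf k_j^\top\mathbf P(j,t)$ to within $\varepsilon\le1/2$. This models a kernel that computes each logit from one entry and from data on the query side. A *rewrite* is a change to an existing entry. We place no limit on entry size or on the computation used for updates.

**Theorem 3.2.** *Let $S$ be the least shared state of a cache scheme for length $n$ that rewrites each entry at most $r$ times.*

- *(a) If $r\ge d-1$, then $S=O\bigl(d^3\log(d/\varepsilon)+d\log n\bigr)$.*
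- *(b) For every $r$, $S=O\bigl((r+1)\,n^{1/(r+1)}\,d^2\log(d/\varepsilon)\bigr)$.*
- *(c) If $r\le d-2$, $\varepsilon\le n^{-2}$ and $m=\lfloor(n/5)^{1/(r+1)}\rfloor\ge2$, then $S\ge m$. This holds even for PaTH transitions with $\beta_t=1$.*

The proof is in Appendix B. For fixed $d$ and $\varepsilon=n^{-2}$, parts (b) and (c) match up to a logarithmic factor.

In (a), the cache consists of at most $2d+1$ contiguous segments, each with one shared matrix. That matrix can be applied to the query, so each segment is read by ordinary attention. The precision of the stored keys and matrices does not depend on $n$.

### 3.5 Discussion

**The gain comes from contraction.** If all transitions are orthogonal, then $\mathbf P(j,i)=\mathbf P(0,j)^\top\mathbf P(0,i)$. One recurrence before each attention layer then gives a simulation with no extra attention layer. This covers PaTH with $\beta_t=2$, the setting of the $\mathsf{NC}^1$ construction in [3]. By Theorem 2.2, $L$ layers with $\beta_t=1$ cannot be simulated at subpolynomial size by $L$ layers with $\beta_t=2$.

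**Richer refinement schemes.** Theorem 2.1 covers value refinement, several Householder factors per token [9], and dense contractive transitions. None of these saves more than one attention layer over a hybrid, up to the stated factor in size. Rank-one refinement of keys already achieves that saving.

## 4 Related Work

**Expressivity of transformers and hybrids.** Merrill et al. classify linear RNNs by circuit complexity [4] and show that hybrids can compose state tracking with recall [2]. Chen, Peng and Wu [6] proved unconditional lower bounds for multi-layer decoders, and Ye et al. [10] extended their method to hybrids. Eitan, Yehudai and Maron [11] give lower bounds for hybrids with one attention layer. These bounds concern ordinary attention and do not compare it with a refining cache.

Appendix A takes from [6] the chain of tables with query-dependent addresses and the idea of small families of indistinguishable inputs. Its new ingredient is a first stage in which tables and pointers are interleaved, so that PaTH saves a lookup which no recurrence can save.

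**Cache updates and replay.** Splitting products at block boundaries comes from [3]. Theorem 3.2(b) is the blocking method of Bentley and Saxe [12]. Spreading a job over later positions follows Overmars and van Leeuwen [13], and recomputation with logarithmic storage is familiar from checkpointing [14]. Arora et al. [15] use repetition of the prompt to help recurrent models. Our schedule adds the requirement that every replayed token can issue its own query. The descent on dimension in Theorem 3.2(a) is an approximate, online relative of Simon's factorization forests [16].

## 5 Limitation

The results concern representation and say nothing about training. The factor $\log^4n$ is too large for the simulation to be practical as written. The separation is worst-case, uses a vocabulary that grows with $n$, and has an exponent that decays exponentially in $L$. At common head dimensions, Theorem 3.2(b) with $r=\lceil\log_2n\rceil$ uses fewer rewrites than part (a). Nonlinear refinements of the cache, such as lookahead keys [17], are outside our model.

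## 6 Conclusion

At every depth, replacing PaTH by recurrences and append-only attention costs exactly one attention layer. The same layer suffices for any contractive linear refinement of keys and values. Within a single head of fixed dimension $d$, exactly $d-1$ rewrites per key are needed to keep the shared state subpolynomial.

## A Separating PaTH from Hybrids

This appendix proves Theorem 2.2.

### A.1 The Task

Fix an integer $K\ge4$. Set $m_0=K^L$, $I_1=[m_0]\times[K]$ and $m_1=K(|I_1|+3)$. For $t\ge1$, set

$$
I_{t+1}=I_t\times[m_t]\times[K],\qquad m_{t+1}=m_t+|I_{t+1}| .
$$

A table is written with one token per entry. The input is

$$
T_L\ \cdots\ T_2\quad(U_1\ z_1\ \#\ \#)\ \cdots\ (U_K\ z_K\ \#\ \#)\quad(b,y_1,\dots,y_L).
$$

Here $T_t:I_t\to[m_t]$ and $U_c:I_1\to[m_1]$ are tables, $z_c\in[m_0]$ is a pointer, and the last token is a query in $[K]^{L+1}$. Put $T_1=U_b$ and

$$
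\alpha_1=(z_b,y_1),\qquad\alpha_{t+1}=\bigl(\alpha_t,\,T_t(\alpha_t),\,y_{t+1}\bigr).
$$

The required output at the last position is $T_L(\alpha_L)$.

Exactly $m_t$ tokens lie between $T_{t+1}$ and the query, and $n=m_L+1$. Since $2Km_1\le K^{L+4}$ and $2Km_{t+1}\le(2Km_t)^2$,

$$
n\le K^{(L+4)2^{L-1}}.\tag{4}
$$

### A.2 The PaTH Construction

Use the basis $\mathbf e_0,\dots,\mathbf e_5$ and $\beta_t=1$. In the first layer, entry $(z,y)$ of $U_c$ has address $a=(c-1)K+y$, value $(z,U_c(z,y))$, and key

$$
z\,\mathbf e_1+z^2\mathbf e_2+a\,\mathbf e_4+a^2\mathbf e_5 .
$$

All other tokens have zero key and value. The pointer $z_c$ uses

$$
\mathbf w=2Kz_c\,\mathbf e_1-K\mathbf e_2-\mathbf e_3 .
$$

The two $\#$ tokens use $\mathbf w=\mathbf e_1$ and $\mathbf w=\mathbf e_2$. Every other token uses $\mathbf w=\mathbf e_0$, which changes no key.

The pointer $z_c$ gives each key of $U_c$ the $\mathbf e_3$-coordinate $K(2zz_c-z^2)/\|\mathbf w\|^2$. The $\#$ tokens then erase coordinates 1 and 2. Each later pointer, together with its $\#$ tokens, multiplies coordinate 3 by a factor in $[1-K^{-2},1]$. Since $\|\mathbf w\|^2\le6K^2m_0^2$, the key reaches the query as

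$$
\gamma_c\bigl(z_c^2-(z-z_c)^2\bigr)\mathbf e_3+a\,\mathbf e_4+a^2\mathbf e_5,
\qquad\frac1{12Km_0^2}\le\gamma_c\le1,
$$

where $\gamma_c$ is the same for all entries of $U_c$.

Let $a^*=(b-1)K+y_1$, and use the query $\Lambda\bigl(\mathbf e_3+3m_0^2(2a^*\mathbf e_4-\mathbf e_5)\bigr)$. Up to a common additive constant, the logits divided by $\Lambda$ are

$$
\gamma_c\bigl(z_c^2-(z-z_c)^2\bigr)-3m_0^2(a-a^*)^2 .
$$

Zero keys fit this formula with $a=0$ and first term zero. The first term has magnitude at most $m_0^2$. Hence the unique maximizer is entry $(z_b,y_1)$ of $U_b$, and it wins by at least $\gamma_b$.

With $\Lambda=12Km_0^2\lceil3\ln n\rceil$, the exact output is within $1/n$ of $(z_b,T_1(\alpha_1))$. Rounding to integers recovers this pair in every execution.

Layer $t\ge2$ uses $\mathbf w=\mathbf e_0$ throughout. It numbers the entries of $T_t$ by positive addresses and retrieves $T_t(\alpha_t)$ using coordinates 4 and 5 in the same way. All parameters and stored numbers are integers of magnitude $n^{O(1)}$, so the size is $O(\log n)$. This proves part 1.

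### A.3 The Lower Bound

Fix a hybrid with $L$ attention layers and size $B$, and assume

$$
K\ge C\,L\,4^LB^2\tag{5}
$$

for a large absolute constant $C$. We show that the hybrid errs. Together with (4), this proves part 2.

Number the recurrent layers $0,\dots,L$. Let $x_i^\ell$ and $\sigma_i^\ell$ be the residual vector and the state produced by recurrent layer $\ell$ at position $i$. The output is $x_n^L$.

**Summaries.** Fix an attention layer, a query $(i,x)$, and a set $E$ of positions at most $i$. For each head, record $M_E=\lceil\max_{j\in E}s_{ij}\rceil$. Also record the contributions of $E$ to $Z$ and $\mathbf N$ for each $M\in\{M_E,\dots,M_E+p\}$. For larger $M$ these contributions vanish.

We call this record the *summary* of $E$. It has $O(B^2)$ bits. The summaries of the parts of any partition of $[1,i]$ determine the layer's output at $i$.

**Lemma A.1.** *Let $J\subseteq I$, and let $\mathcal R$ contain more than an $e^{-|J|/8}$ fraction of all tables $I\to[m]$. Then the graphs of some at most $m$ tables in $\mathcal R$ cover at least a quarter of $J\times[m]$.*

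*Proof.* Choose tables greedily. While less than a quarter is covered, a uniformly random table covers at least $3|J|/4$ new pairs in expectation. By Hoeffding's inequality, it covers fewer than $|J|/2$ new pairs with probability at most $e^{-|J|/8}$. So some table in $\mathcal R$ covers at least $|J|/2$ new pairs. The process stops within $\lceil m/2\rceil$ steps. ∎

Given $b$, a *$t$-frame* assigns tokens to the $m_t$ positions before the query, except those of $T_t$. A $t$-frame and $y=(y_1,\dots,y_L)$ determine $\alpha_t$.

**Lemma A.2.** *For every $t\in[L]$ and every choice of $T_L,\dots,T_{t+1}$, there are an index $b$, a set $\mathcal F$ of $t$-frames and a set $\mathcal T$ of tables $T_t$ with the following properties.*

- *(i) $|\mathcal F|\le|I_t|$ and $|\mathcal T|\le m_t$. All frames agree at the positions before $T_t$.*
- *(ii) Fix a frame in $\mathcal F$ and a query $(b,y)$. The following do not depend on $T_t\in\mathcal T$: the vectors $x_i^\ell$ at frame positions $i$ for $\ell\le t-1$, and the vectors $x_n^\ell$ for $\ell\le t$.*
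- *(iii) As the frame, $y$ and $T_t\in\mathcal T$ vary, the pairs $(\alpha_t,T_t(\alpha_t))$ cover at least a $4^{-t}/2$ fraction of $I_t\times[m_t]$.*

*Proof.* We use induction on $t$.

**Base case.** We first hide one pointer from recurrent layer 0. For each $c\in[K]$ and each state $\sigma$ entering $U_c$, group the tables $U_c$ by the state at their end. Let $\mathcal R(c,\sigma)$ be a largest group. It has density at least $2^{-B}$. Fix a representative of it.

Draw $z_1,\dots,z_K$ independently and uniformly. Use for each $U_c$ the representative for the state actually entering it. Entropy in bits satisfies

$$
\sum_{c=1}^KH\bigl(z_c\mid z_{<c},\sigma^0_{n-1}\bigr)
=H\bigl(z_1,\dots,z_K\mid\sigma^0_{n-1}\bigr)\ge K\log_2m_0-B .
$$

Since $K\ge B$, some term is at least $\log_2m_0-1$. Call its index $b$. There are then values of $z_{<b}$ and $\sigma^0_{n-1}$ that are consistent with at least $m_0/2$ values of $z_b$. For each of these values, choose one consistent continuation. This defines $\mathcal F$, with $m_0/2\le|\mathcal F|\le m_0$. The frames agree before $U_b$.

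Let $\sigma$ be the state entering $U_b$, and let $U_b$ range over $\mathcal R(b,\sigma)$. At frame positions, $x_i^0$ depends only on the frame. The vector $x_n^0$ depends only on $y$. Define the *signature* of $U_b$ to consist of:

- for each $y\in[K]^L$, the first-layer summary of the positions of $U_b$ for the query $(n,x_n^0)$;
- for each frame in $\mathcal F$, the state $\sigma^1_{n-1}$, which by causality does not depend on $y$.

The signature has $O(m_0B^2)$ bits. Two tables with the same signature give the same attention output at $n$ and the same state $\sigma^1_{n-1}$, for each frame and $y$. They therefore give the same $x_n^1$.

The largest signature class has density $2^{-O(m_0B^2)}$ among all tables. The set $J$ of possible addresses $\alpha_1$ has size at least $m_0K/2=|I_1|/2$. By (5), Lemma A.1 applies to this class. It yields a set $\mathcal T$ satisfying (i)–(iii).

**Inductive step.** Fix $T_L,\dots,T_{t+2}$ and put $W=m_t|I_t|$. Call the positions up to the end of $T_{t+1}$ the *prefix*, and the remaining positions the *suffix*. For each table $T_{t+1}$, choose $(b,\mathcal F,\mathcal T)$ by the induction hypothesis.

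Let $Q$ be the set of triples $(\ell,i,x_i^\ell)$ that occur as the frame, $T_t$ and $y$ range over $\mathcal F\times\mathcal T\times[K]^L$. Here $i$ is in the suffix, with $\ell\le t-1$ if $i<n$ and $\ell\le t$ if $i=n$. For each $\ell$ we count the triples by position.

- Frame positions give at most $m_t|\mathcal F|\le W$ triples, by (ii) and causality.
- Positions of $T_t$ give at most $|I_t||\mathcal T|\le W$ triples, by causality and the agreement of the frames before $T_t$.
- Position $n$ gives at most $|\mathcal F|K^L\le W$ triples, by (ii).

Thus $|Q|=O(LW)$. Define the signature of $T_{t+1}$ to consist of:

1. the triple $(b,\mathcal F,\mathcal T)$;
2. the states of all recurrent layers at the end of the prefix;
3. the set $Q$ and, for each $(\ell,i,x)\in Q$, the summary of the prefix for the query $(i,x)$ in attention layer $\ell+1$;
4. the state $\sigma^{t+1}_{n-1}$ for each element of $\mathcal F\times\mathcal T$.

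Since $B\ge\log_2n$, the signature has $O(LWB^2)$ bits.

Take two tables with the same signature, and complete both with the same element of $\mathcal F\times\mathcal T$ and the same query $(b,y)$. We claim that the two runs agree on $x_i^\ell$ for all suffix positions $i$ and all $\ell\le t$.

For $\ell=0$ this follows from item 2. Suppose it holds for some $\ell<t$. In attention layer $\ell+1$, the queries from the suffix agree and belong to $Q$. Their summaries of the prefix agree by item 3, and their summaries of the visible suffix agree by assumption. The attention outputs on the suffix therefore agree. Item 2 then gives the claim for $\ell+1$.

In attention layer $t+1$, the same argument applies to position $n$ alone, because its query is in $Q$. Together with item 4, it shows that the runs also agree on $x_n^{t+1}$.

Now take the largest signature class, which has density $2^{-O(LWB^2)}$. Use its index $b$, and use $\mathcal F\times\mathcal T$ as the set of $(t+1)$-frames. There are at most $W\le|I_{t+1}|$ of them, and they have no positions before $T_{t+1}$.

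The coordinate $y_{t+1}$ does not affect $\alpha_t$. By (iii), the set $J$ of possible addresses $\alpha_{t+1}$ therefore satisfies

$$
|J|\ge\tfrac12\,4^{-t}\,WK=\tfrac12\,4^{-t}\,|I_{t+1}| .
$$

By (5), Lemma A.1 applies to the class. The tables it selects satisfy (i) and (iii) for $t+1$, and the agreement proved above is (ii). ∎

Apply Lemma A.2 with $t=L$. By (5), $m_L\ge K>2\cdot4^L$, so (iii) gives more than $|I_L|$ pairs. Hence two tables in $\mathcal T$ differ at an address $\alpha_L$ produced by some frame and some $y$. The two resulting inputs have different answers. By (ii), the hybrid gives the same output on both. This completes the proof of Theorem 2.2. ∎

## B How Often Keys Must Be Rewritten

This appendix proves Theorem 3.2. Keys are written as row vectors.

### B.1 Proof of Part (a)

Let $\delta=\varepsilon/(4d)$. We define a structure $\mathcal D_d$ with two operations: insert a vector of norm at most one, and multiply all inserted vectors on the right by a $d\times d$ contraction. Step $t$ of decoding multiplies by $\mathbf H_t$ and then inserts $\mathbf k_t^\top$. The structure $\mathcal D_0$ stores nothing.

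The structure $\mathcal D_d$ divides time into epochs. It stores:

- the product $\mathbf Q$ of the matrices in the current epoch;
- the product $\mathbf Q^-$ for the previous epoch;
- a $d\times(d-1)$ matrix $\mathbf V$ with orthonormal columns;
- an instance of $\mathcal D_{d-1}$.

Initially $\mathbf Q=\mathbf Q^-=\mathbf I$ and $\mathbf V$ is arbitrary. Between operations, $\sigma_{\min}(\mathbf Q)\ge\delta$.

To insert $\boldsymbol\kappa$, write the entry $\mathbf c=\boldsymbol\kappa\mathbf Q^{-1}$, which has norm at most $1/\delta$. Its current value is exactly $\mathbf c\mathbf Q$ during this epoch and exactly $\mathbf c\mathbf Q^-\mathbf Q$ during the next. Older keys belong to $\mathcal D_{d-1}$. For these, we multiply the estimate of $\mathcal D_{d-1}$ by $\mathbf V^\top\mathbf Q$. When $d=1$, this estimate is zero.

To multiply by $\mathbf H$, set $\mathbf Q\leftarrow\mathbf Q\mathbf H$. If now $\sigma_{\min}(\mathbf Q)<\delta$, end the epoch as follows.

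1. Let the columns of $\mathbf V'$ be the first $d-1$ right singular vectors of $\mathbf Q$.
2. Multiply the contents of $\mathcal D_{d-1}$ by the contraction $\mathbf V^\top\mathbf Q\mathbf V'$.
3. For each key of the previous epoch, in order, insert $\mathbf c\mathbf Q^-\mathbf Q\mathbf V'$ into $\mathcal D_{d-1}$.
4. Set $(\mathbf Q^-,\mathbf Q,\mathbf V)\leftarrow(\mathbf Q,\mathbf I,\mathbf V')$.

An entry is rewritten only when it enters $\mathcal D_{d-1},\dots,\mathcal D_1$. Entering $\mathcal D_0$ needs no write. So there are at most $d-1$ rewrites.

**Error.** Let $\mathbf y$ be a key's value at the end of its own epoch. Let $\mathbf Q_1,\dots,\mathbf Q_s$ be the products of the later completed epochs. Write $\sigma_a\mathbf u_a\mathbf v_a^\top$ for the last term in the singular value decomposition of $\mathbf Q_a$, so that $\sigma_a<\delta$. Put $\widetilde{\mathbf Q}_a=\mathbf Q_a-\sigma_a\mathbf u_a\mathbf v_a^\top$.

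The true value of the key is $\mathbf y\mathbf Q_1\cdots\mathbf Q_s\mathbf Q$. If $\mathcal D_{d-1}$ were exact, our estimate would be $\mathbf y\widetilde{\mathbf Q}_1\cdots\widetilde{\mathbf Q}_s\mathbf Q$. For a unit vector $\mathbf q$, define

$$
\mathbf y_a=\mathbf y\widetilde{\mathbf Q}_1\cdots\widetilde{\mathbf Q}_a,
\qquad
\mathbf q_a=\mathbf Q_{a+1}\cdots\mathbf Q_s\mathbf Q\,\mathbf q .
$$

By telescoping, the error in direction $\mathbf q$ is $\sum_a\sigma_a(\mathbf y_{a-1}\mathbf u_a)(\mathbf v_a^\top\mathbf q_a)$. The singular value decomposition gives

$$
(\mathbf y_{a-1}\mathbf u_a)^2\le\|\mathbf y_{a-1}\|^2-\|\mathbf y_a\|^2,
\qquad
(1-\delta^2)(\mathbf v_a^\top\mathbf q_a)^2\le\|\mathbf q_a\|^2-\|\mathbf q_{a-1}\|^2 .
$$

Each right-hand side sums over $a$ to at most one. By Cauchy–Schwarz, the error is at most $\delta/\sqrt{1-\delta^2}\le2\delta$, for any number of epochs. The error of $\mathcal D_{d-1}$ is multiplied by a contraction. By induction, the total error is at most $2d\delta=\varepsilon/2$.

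**Shared state.** Keys descend in order of arrival. The cache therefore has two contiguous segments for each of $\mathcal D_d,\dots,\mathcal D_1$ and one for $\mathcal D_0$. Within a segment, the estimate is the entry times a single contraction. The shared string lists these matrices and the segment boundaries. Rounding the published entries and matrices to $O(\log(d/\varepsilon))$ bits per coordinate adds error at most $\varepsilon/2$. ∎

### B.2 Proof of Part (b)

Let $m=\lceil n^{1/(r+1)}\rceil$, and use aligned intervals of lengths $1,m,\dots,m^r$. Store key $j$ as $\mathbf k_j^\top\mathbf P(j,e)$, where $e$ ends the largest completed interval containing $j$. This entry changes at most $r$ times.

At time $t$ there are at most $(r+1)m$ maximal completed intervals, and they are determined by $t$. For each one, the shared string holds $\mathbf P(e,t)$ rounded to $O(\log(d/\varepsilon))$ bits per coordinate. ∎

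### B.3 Proof of Part (c)

Since $d\ge r+2$, we have orthonormal vectors $\mathbf e_0,\dots,\mathbf e_{r+1}$. All tokens use $\beta=1$.

A *word of height $0$* is one token with key $\mathbf e_0$ and $\mathbf w=\mathbf e_0$. A *word of height $a+1$* has $m$ parts. Part $c$ consists of:

- a word of height $a$;
- a token with $\mathbf w=s_c\,m\,\mathbf e_a-\mathbf e_{a+1}$, for a sign $s_c\in\{\pm1\}$;
- a token with $\mathbf w=\mathbf e_a$.

The last two tokens have zero keys, which we ignore. A word of height $r+1$ has length at most $5m^{r+1}\le n$.

Together, the two closing tokens of part $c$ act by

$$
\mathbf e_a\mapsto\frac{s_c\,m}{m^2+1}\,\mathbf e_{a+1},
\qquad
\mathbf e_{a+1}\mapsto\frac{m^2}{m^2+1}\,\mathbf e_{a+1}.
$$

Words of height $a$ leave $\mathbf e_{a+1}$ unchanged. By induction, each key in a word of height $a$ ends that word as a multiple of $\mathbf e_a$. In passing to height $a+1$, the coefficient of a key in part $c$ is multiplied by

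$$
\frac{s_c}{m}\Bigl(\frac{m^2}{m^2+1}\Bigr)^{m-c+1}.\tag{6}
$$

This factor has magnitude at least $1/(2m)\ge m^{-2}$. Up to height $r+1$, all coefficients therefore have magnitude at least $m^{-2(r+1)}>n^{-2}\ge\varepsilon$.

Suppose $S<m$. We claim that, for $a\le r+1$ and after any history that leaves enough room, some word of height $a$ forces the entry of one of its keys to be rewritten at least $a$ times by the end of the word. This is trivial for $a=0$.

For the inductive step, build one word of height $a+1$ for each $s\in\{\pm1\}^m$. In part $c$, use the word of height $a$ that the induction hypothesis gives for the history so far. Let $j_c$ be its key with at least $a$ rewrites, and let $E_c$ be that key's entry just before the sign $s_c$ is read. The word, $j_c$ and $E_c$ depend only on $s_1,\dots,s_{c-1}$.

Since $2^m>2^S$, two different sign vectors end with the same shared string. Let $c$ be the first index at which they differ. The two runs have the same $j_c$ and $E_c$. By (6), the true final values of this key are opposite vectors of norm greater than $\varepsilon$, so its final entries in the two runs must differ. In one run the final entry is not $E_c$, and that key has been rewritten at least $a+1$ times.

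Taking $a=r+1$ contradicts the limit of $r$ rewrites. Hence $S\ge m$. ∎
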